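# The Sharp Iteration Bound for Cutting-Plane Training of Structural SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract** The 1-slack cutting-plane algorithm is a standard method for training structural SVMs. Joachims, Finley and Yu proved that it stops after $16R^2C/\varepsilon$ iterations plus a logarithmic term, where $R$ bounds the feature differences, $C$ is the regularization constant, and $\varepsilon$ is the precision. Known examples match the order of this bound, but not its constant. This paper determines the leading term exactly. We show that the unmodified algorithm stops after at most $M+\frac32\ln(1+M)+9$ iterations, where $M<4R^2C/\varepsilon$ is an explicit function of the optimal objective value. We then construct training problems that require $(1-o(1))M$ iterations. In particular, the worst case is $(4+o(1))R^2C/\varepsilon$. We also obtain the sharp constant 4 for slack-rescaling, in place of 16, and the sharp constant 2 for the stopping rule of the bundle method BMRM, in place of 8.

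**Key words:** Structural SVMs, Cutting-Plane Methods, Bundle Methods, Iteration Complexity, Lower Bounds

## 1 Introduction

Training a predictor for structured outputs, such as parse trees or alignments, leads to a quadratic program (QP) with too many constraints to list. The 1-slack cutting-plane algorithm (Joachims, 2006; Joachims et al, 2009) generates the constraints one at a time. Each iteration solves one inference problem per training example, so the number of iterations largely determines the cost of training.

The main result of Joachims et al (2009, Theorem 5) is that this number has a bound that does not depend on the sample size or the dimension. For $\varepsilon\le 4R^2C$, the bound is

$$\left\lceil \log_2\frac{\Delta}{4R^2C}\right\rceil+\left\lceil\frac{16R^2C}{\varepsilon}\right\rceil, \tag{1}$$

where $\Delta$ is the largest loss. Later analyses fall into two groups. The first treats the algorithm as a bundle method. Teo et al (2010) obtain the leading term $8R^2C/\varepsilon$ for their method BMRM, whose stopping rule is easier to satisfy. The second treats it as a fully corrective Frank-Wolfe method in the dual (Lacoste-Julien et al, 2013) and uses bounds on the duality gap (Clarkson, 2010; Jaggi, 2013; Bach, 2015). The gap bound that Bach (2015) states for line search also corresponds to $8R^2C/\varepsilon$. On the other side, examples of Joachims et al (2009) and Zhang et al (2010) show that the order $1/\varepsilon$ cannot be improved in general. To our knowledge, the constant has remained open.

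In this paper, we show that the constant is 4. The upper bound needs no change to the algorithm and no additional assumption. It replaces $\Delta$ by the optimal objective value divided by $C$, which is never larger, and it stays bounded as $C\to\infty$ on separable data. For binary classification, we improve the leading term further to $R^2C/\varepsilon$.

The earlier proofs bound the progress of each iteration separately, and this brings in the diameter $2R$ of the set of constraint vectors. Our proof amortizes progress over the run, so that only the radius enters. The matching lower bound takes more work, because the algorithm remembers every constraint and solves each QP exactly. We build it from blocks of constraints. Each block takes over all of the dual weight from the block before it, while cancelling almost all of the accumulated movement of the weight vector.

## 2 Structural Support Vector Machines

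Let $S=((x_1,y_1),\dots,(x_n,y_n))$ be a training sample and $\Psi$ a joint feature map. Let $\Delta(y,\bar y)\ge0$ be a loss with $\Delta(y,y)=0$. As in (1), put

$$R=\max_{i,\bar y}\|\Psi(x_i,y_i)-\Psi(x_i,\bar y)\|,\qquad \Delta=\max_{i,\bar y}\Delta(y_i,\bar y).$$

In margin-rescaling, each $\bar{\mathbf y}\in\mathcal Y^n$ defines an affine function

$$h_{\bar{\mathbf y}}(w)=\frac1n\sum_{i=1}^n\Delta(y_i,\bar y_i)-\langle a_{\bar{\mathbf y}},w\rangle,\qquad a_{\bar{\mathbf y}}=\frac1n\sum_{i=1}^n[\Psi(x_i,y_i)-\Psi(x_i,\bar y_i)].$$

We call $h_{\bar{\mathbf y}}$ a *cut*, $a_{\bar{\mathbf y}}$ its *slope*, and $h_{\bar{\mathbf y}}(0)$ its *offset*. In slack-rescaling, the $i$-th term of the slope is multiplied by $\Delta(y_i,\bar y_i)$. Slopes have norm at most $R$ in the first case and at most $R\Delta$ in the second. The correct labels give the *zero cut* $h\equiv0$. We use margin-rescaling unless stated otherwise.

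**Optimization Problem 1** (1-SLACK STRUCTURAL SVM (PRIMAL))

$$\min_{w,\ \xi\ge0}\ \tfrac12\|w\|^2+C\xi\qquad s.t.\quad\forall\bar{\mathbf y}\in\mathcal Y^n:\ h_{\bar{\mathbf y}}(w)\le\xi$$

Write $f(w)=\max_{\bar{\mathbf y}}h_{\bar{\mathbf y}}(w)$ and $P(w)=\frac12\|w\|^2+Cf(w)$. The optimal value of OP1 is $P^*=\min P\le P(0)\le C\Delta$. Algorithm 1 restates Algorithms 3 and 4 of Joachims et al (2009).

**Algorithm 1** for training Structural SVMs via OP1.

```
1: Input: S, C, ε
2: 𝒲 ← {zero cut}
3: for t = 1, 2, ... do
4:     (w_t, ξ_t) ← argmin ½‖w‖² + Cξ   s.t.  h(w) ≤ ξ for all h in 𝒲
5:     h_t ← a cut with h_t(w_t) = f(w_t)      (n separation oracle calls)
6:     𝒲 ← 𝒲 ∪ {h_t}
7:     if f(w_t) ≤ ξ_t + ε then return (w_t, ξ_t)
8: end for
```

We write $\gamma_t=f(w_t)-\xi_t$ for the violation in iteration $t$, and $\ell_t=\frac12\|w_t\|^2+C\xi_t$ for the value of the QP. Note that $w_1=0$ and $\xi_1=0$.

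Algorithm 1 is a regularized form of the method of Kelley (1960). Linear rates are available for fully corrective methods on polytopes, but they depend on a geometric condition number (Lacoste-Julien and Jaggi, 2015). Sharp constants are known for some other non-smooth methods. Drori and Teboulle (2016) give an optimal variant of Kelley's method for Lipschitz convex functions. Zhu et al (2026) obtain the constant $\pi^2/8$ for convex combinations of projected subgradient iterates on strongly convex functions, in terms of the Lipschitz constant of the whole objective. These results concern different iterates and different accuracy criteria, and they do not bound the running time of Algorithm 1.

## 3 Iteration Complexity

Our bounds are expressed through the increasing function

$$M(B)=R^2C\int_0^B\frac{2\,dx}{\max\{\varepsilon,x\}^2}=\begin{cases}\dfrac{2R^2CB}{\varepsilon^2}&\text{if }B\le\varepsilon,\\[3mm]\dfrac{4R^2C}{\varepsilon}-\dfrac{2R^2C}{B}&\text{if }B>\varepsilon.\end{cases} \tag{2}$$

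In the proofs we normalize to $R=C=1$. To do so, divide slopes by $R$, weight vectors by $RC$, and offsets, slacks, $\varepsilon$ and $B$ by $R^2C$. This divides the objective by $R^2C^2$. It changes neither the run of the algorithm nor $M(B)$.

For $C=1$, the optimality conditions for Line 4 are as follows.

> **(KKT)** The pair $(w,\xi)$ is the unique solution if and only if $h(w)\le\xi$ for all $h\in\mathcal W$, and $w$ is a convex combination of slopes of cuts $h\in\mathcal W$ with $h(w)=\xi$.

### 3.1 Potential Function

Applying the convex combination in (KKT) to the cuts themselves gives the aggregate cut of bundle methods (Kiwiel, 1983),

$$H_t(w)=\xi_t-\langle w_t,w-w_t\rangle .$$

It satisfies

$$H_t\le f,\qquad \xi_{t+1}\ge H_t(w_{t+1}),\qquad \xi_{t+1}\ge h_t(w_{t+1}). \tag{3}$$

Suppose that all slopes lie within distance 1 of a point $c$. After the normalization above, $c=0$ is such a point. Fix an iteration $T\ge2$ that the algorithm reaches. For $t\le T$ define

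$$z_t=w_t-w_T,\qquad\delta_t=\ell_T-\ell_t,\qquad\zeta_t=\xi_T-\xi_t-\langle c,z_t\rangle,$$

$$\theta_t=\gamma_t-\delta_t=P(w_t)-\ell_T .$$

Our potential tracks both the QP value and the slack variable:

$$\Phi_t(\lambda)=\tfrac12\lambda(\lambda-1)\,\delta_t+\lambda\,\zeta_t .$$

By definition, $\Phi_T(\lambda)=0$ for every $\lambda$. The parameter $\lambda$ will first grow by one per iteration and then stay fixed. Linearly growing weights are familiar from subgradient methods (Lacoste-Julien et al, 2012; Grimmer and Li, 2023). Keeping the regularizer out of the Lipschitz constant is familiar from regularized dual averaging (Xiao, 2010). A division into two phases already appears in the proof of (1).

**Lemma 1.** *For $t<T$ we have $\theta_t\ge0$ and*

$$\Phi_{t+1}(\lambda)\le\Phi_t(\lambda)-\lambda\gamma_t+\frac{\lambda}{\lambda-1}\qquad(\lambda>1), \tag{4}$$

$$\Phi_{t+1}(\lambda+1)-\Phi_t(\lambda)\le1+\frac1\lambda+\sqrt{2\theta_t}-\lambda\theta_t\le1+\frac3{2\lambda}\qquad(\lambda>0). \tag{5}$$

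*Furthermore,*

$$\Phi_2(1)\le1+\|c\|+\tfrac14\|c\|^2. \tag{6}$$

*Proof.* Let $d_t=w_{t+1}-w_t$, and let $a_t$ be the slope of $h_t$. We have $\frac12\|w\|^2+H_t(w)=\ell_t+\frac12\|w-w_t\|^2$, so the second inequality in (3) gives

$$\delta_{t+1}\le\delta_t-\tfrac12\|d_t\|^2 .$$

The third inequality in (3) reads $\xi_{t+1}\ge\xi_t+\gamma_t-\langle a_t,d_t\rangle$. Hence

$$\zeta_{t+1}\le\zeta_t-\gamma_t+\langle a_t-c,d_t\rangle\le\zeta_t-\gamma_t+\|d_t\|. \tag{7}$$

For $\lambda>1$ it follows that

$$\Phi_{t+1}(\lambda)-\Phi_t(\lambda)\le-\lambda\gamma_t+\lambda\|d_t\|-\tfrac14\lambda(\lambda-1)\|d_t\|^2 .$$

Maximizing over $\|d_t\|$ proves (4).

Next, $H_T\le f$ gives

$$\gamma_t\ \ge\ H_T(w_t)-\xi_t\ =\ \delta_t+\tfrac12\|z_t\|^2\ =\ \zeta_t-\langle w_T-c,z_t\rangle . \tag{8}$$

Thus $\theta_t\ge\frac12\|z_t\|^2$. Since $w_T$ is a convex combination of slopes, $\|w_T-c\|\le1$, and so $\zeta_t\le\gamma_t+\sqrt{2\theta_t}$. Therefore

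$$\Phi_t(\lambda+1)-\Phi_t(\lambda)=\lambda\delta_t+\zeta_t\le(\lambda+1)\gamma_t+\sqrt{2\theta_t}-\lambda\theta_t .$$

Adding (4) with $\lambda+1$ in place of $\lambda$ cancels $\gamma_t$ and gives the first inequality in (5). The second follows from $\sqrt{2\theta}-\lambda\theta\le\frac1{2\lambda}$.

Finally, $z_1=-w_T$ and $d_1=w_2$. By (7) and (8),

$$\Phi_2(1)=\zeta_2\le\langle c-w_T,w_T\rangle+\|w_2\|\le\tfrac14\|c\|^2+1+\|c\|.\qquad\square$$

### 3.2 Upper Bound

We can now state the improvement of (1).

**Theorem 1.** (MARGIN-RESCALING ITERATION COMPLEXITY) *For any $C>0$, any $\varepsilon>0$ and any training sample, Algorithm 1 terminates after at most*

$$M+\tfrac32\ln(1+M)+9 \tag{9}$$

*iterations, where $M=M(P^*/C)\le M(\Delta)\le4R^2C/\varepsilon$.*

*Proof.* If $R=0$, the algorithm stops within two iterations. Otherwise normalize, take $c=0$, and put $B=P^*$. Let $T\ge2$ be any iteration that is reached, so that $\gamma_t>\varepsilon$ for all $t<T$. We show that $T$ is at most (9).

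Since $\delta_1=\ell_T\le B$ and $\zeta_1=\xi_T\le\ell_T\le B$, we have

$$\Phi_1(\lambda)\le\tfrac12\lambda(\lambda+1)B\qquad(\lambda\ge1). \tag{10}$$

First suppose $B\le\varepsilon$, and take $\lambda=1+2/\varepsilon$. By (4), every iteration lowers the potential by at least $\lambda\varepsilon/2$. Since $\Phi_T(\lambda)=0$, (10) gives

$$T-1\le\frac{(\lambda+1)B}{\varepsilon}=\frac{2B}{\varepsilon^2}+\frac{2B}\varepsilon\le M+2 .$$

Now suppose $B>\varepsilon$, so that $M=4/\varepsilon-2/B\ge2/\varepsilon$. We use Lemma 2 (see Appendix), which sums (5) and then (4). It states that if $\Phi_{t_0}(\lambda_0)\le\lambda_0+A$ with $t_0\le T$, $A\ge0$ and $1\le\lambda_0<1+2/\varepsilon$, then

$$T\le t_0-\lambda_0+A+\frac4\varepsilon+\frac32\ln\Big(1+\frac2\varepsilon\Big)+\frac{11}2 . \tag{11}$$

If $B\le1$, then (10) allows $t_0=1$, $\lambda_0=2/B-1$ and $A=0$. If $B>1$, then (6) allows $t_0=2$, $\lambda_0=1$ and $A=0$. In both cases $t_0-\lambda_0\le3-2/B$, so (11) implies (9). □

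The bound (9) is smaller than (1) whenever $\varepsilon<\Delta$ and $R^2C/\varepsilon\ge2$. For $\varepsilon\ge\Delta$ the algorithm stops in its first iteration. If the sample is separable, meaning that $f(\bar w)=0$ for some $\bar w$, then $M\le2R^2P^*/\varepsilon^2\le R^2\|\bar w\|^2/\varepsilon^2$ for every $C$. Bounds of order $1/\varepsilon^2$ go back to Tsochantaridis et al (2005) and Joachims (2006), and (2) covers both regimes.

The proof uses only (3) and the fact that each $H_t$ is a convex combination of cuts. Theorem 1 therefore remains valid if constraints with zero dual weight are removed from $\mathcal W$. It also remains valid if the QP keeps only the two constraints $H_t$ and $h_t$, which amounts to a line search in the dual.

Choosing the center $c$ well can give a further gain.

**Corollary 1.** (ENCLOSING BALLS AND BINARY CLASSIFICATION) *If all slopes lie in some ball of radius $\rho>0$, Algorithm 1 terminates after at most*

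$$\frac{4\rho^2C}{\varepsilon}+\frac32\ln\Big(1+\frac{2\rho^2C}\varepsilon\Big)+8$$

*iterations. For binary classification with $\Psi(x,y)=\frac12yx$, one can take $\rho=R/2$, so the leading term is $R^2C/\varepsilon$.*

*Proof.* Normalize with $\rho$ in place of $R$, and let $c$ be the center of the ball. The zero cut has slope $0$, so $\|c\|\le1$. By (6), we can apply (11) with $t_0=2$, $\lambda_0=1$ and $A=\frac54$. In binary classification, the slopes are $\frac1n\sum_i\chi_iy_ix_i$ with $\chi_i\in\{0,1\}$. They lie within distance $R/2$ of $\frac1{2n}\sum_iy_ix_i$. □

### 3.3 Lower Bound

Can the leading term be lowered again? The next theorem shows that it cannot, for any fixed ratio between $P^*/C$ and $\varepsilon$. As in performance estimation (Drori and Teboulle, 2014), we specify the hard instance through its inner products.

**Theorem 2.** (TIGHTNESS) *Fix $r>0$ and $\mu<1$. Whenever $R^2C/\varepsilon$ is sufficiently large, there is a problem with one training example, finitely many labels, feature differences of norm at most $R$, and $P^*/C\le r\varepsilon$, on which Algorithm 1 performs at least $\mu M(r\varepsilon)$ iterations. The most violated constraint is unique in each of these iterations. If $r>1$, all losses are at most $r\varepsilon$.*

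*Proof.* Any finite family of cuts with non-negative offsets arises from a single training example. Give the correct label the feature vector $0$. For each cut, add a label whose loss is the offset and whose feature vector is minus the slope. It therefore suffices to construct cuts.

We work in normalized units and put $B=r\varepsilon$. Fix $\eta\in(0,\frac14)$ and let $s=\frac12+\eta$. Asymptotic notation refers to $\varepsilon\to0$ with $r$ and $\eta$ fixed.

*One block.* Lemma 3 (see Appendix) provides positive sequences $v(m)$ and $\beta(m)$, both decreasing to zero, such that

$$\frac{v(m+1)}{v(m)}\to1,\qquad\frac{\beta(m)^2}{v(m)}\to0,\qquad\frac{\beta(m)^2}{m\,v(m)^2}\to1 . \tag{12}$$

For each $m$, it also provides vectors $g_0,\dots,g_m$, $p_0,\dots,p_{m+1}$ and $\nu$ in $\mathbb R^{m+1}$. Write $v=v(m)$, $\beta=\beta(m)$, and

$$D=p_{m+1},\qquad q=D-s\beta^2\nu,\qquad\omega_i=\langle\nu,p_i\rangle,$$

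$$\varphi_j(u)=\langle g_j,D-u\rangle,\qquad\bar\varphi(u)=\langle D,D-u\rangle .$$

These objects have the following properties.

- **(a)** $p_0=0$, $\|D\|=\beta$, $\|g_j\|\le1$, and $\langle\nu,g_j\rangle=1$.
- **(b)** $p_i$ is a non-negative combination of $g_0,\dots,g_{i-1}$. Its coefficients sum to $\omega_i$, and $0=\omega_0<\dots<\omega_{m+1}=1$.
- **(c)** $\varphi_j(p_i)$ is $0$ for $j<i$, is $v$ for $j=i$, and lies in $[0,v)$ for $j>i$.
- **(d)** $\langle q,p_i\rangle\ge0$ and $0\le\bar\varphi(p_i)\le(1-\omega_i)\beta^2$.
- **(e)** $\beta\|\nu\|\to1$ and $\|q\|/\beta\to1-s$ as $m\to\infty$.

By (a) and (b), for every $j$ and every real $\tau$,

$$\varphi_j(D-\tau\nu)=\bar\varphi(D-\tau\nu)=\tau . \tag{13}$$

*Block sizes.* Let $b_1=0$. Given $b_k$, let $m_k$ be the largest $m$ with

$$v(m)>\max\{\varepsilon,\ (1-\eta)B-b_k\}. \tag{14}$$

Block $k$ is a copy of the block of size $m_k$ in its own space $E_k=\mathbb R^{m_k+1}$, and its objects carry the index $k$. Put $b_{k+1}=b_k+s\beta_k^2$. Stop at the first $K$ with $b_{K+1}\ge(1-2\eta)B$.

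For fixed $\varepsilon$, the sizes $m_k$ are non-decreasing and bounded. Hence $v_k$ and $\beta_k$ are non-increasing, and $K$ is finite. The right side of (14) lies between $\varepsilon$ and $\max\{1,r\}\varepsilon$. By (12), uniformly in $k$,

$$v_k=(1+o(1))\max\{\varepsilon,(1-\eta)B-b_k\},\qquad\beta_k^2=o(\varepsilon),\qquad m_k+1=(1+o(1))\frac{\beta_k^2}{v_k^2}. \tag{15}$$

In particular, $b_{K+1}=(1-2\eta)B+o(\varepsilon)$.

*The feature space.* Define a symmetric bilinear form on $E_1\oplus\dots\oplus E_K$. On each $E_k$ it is the given inner product. Distinct spaces that are not consecutive are orthogonal. For $u\in E_k$ and $u'\in E_{k+1}$, set

$$\langle u,u'\rangle=-\langle\nu_k,u\rangle\,\langle q_{k+1},u'\rangle . \tag{16}$$

By (e) and $\beta_{k+1}\le\beta_k$, we have $\|\nu_k\|\|q_{k+1}\|\le\frac12(1-\eta)$ for small $\varepsilon$. So for $u=\sum_ku_k$ with $u_k\in E_k$,

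$$\langle u,u\rangle\ge\sum_k\|u_k\|^2-(1-\eta)\sum_k\|u_k\|\|u_{k+1}\|\ge\eta\sum_k\|u_k\|^2 .$$

The form is thus positive definite, and we use the resulting Euclidean space as the feature space.

*The cuts.* Let $W_k=D_1+\dots+D_{k-1}$ and $G_1\equiv0$, and define

$$G_{k+1}(w)=G_k(w)+\langle D_k,W_{k+1}-w\rangle,\qquad h_{k,j}(w)=G_k(w)+\langle g_{k,j},W_{k+1}-w\rangle .$$

The instance consists of the zero cut and the $h_{k,j}$ for $1\le k\le K$ and $0\le j\le m_k$. Induction on $k$ gives

$$\tfrac12\|w\|^2+G_k(w)=L_k+\tfrac12\|w-W_k\|^2,\qquad L_k=\tfrac12\sum_{l<k}\beta_l^2 . \tag{17}$$

The slope of $h_{k,j}$ is $W_k+g_{k,j}$. By (16) and (d), $\langle D_l,D_{l+1}\rangle\le0$, so $\|W_k\|^2\le\sum_l\beta_l^2=O(\varepsilon)$. All slopes therefore have norm at most $1+o(1)$.

*The iterates.* We claim that the algorithm adds the cuts $h_{k,i}$ in lexicographic order. Suppose that $\mathcal W$ consists of the zero cut, all blocks $l<k$, and $h_{k,0},\dots,h_{k,i-1}$. We first show that Line 4 returns

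$$w=W_k+p_{k,i},\qquad\xi=G_k(w).$$

Let $\pi_l$ be the orthogonal projection of $w-W_l$ onto $E_l$. Then

$$h_{l,j}(w)=G_l(w)+\varphi_{l,j}(\pi_l),\qquad G_{l+1}(w)=G_l(w)+\bar\varphi_l(\pi_l).$$

With $\omega=\omega_{k,i}$, equation (16) gives

$$\pi_l=\begin{cases}D_l-\langle q_{l+1},D_{l+1}\rangle\,\nu_l&\text{if }l\le k-2,\\ D_l-\langle q_k,p_{k,i}\rangle\,\nu_l&\text{if }l=k-1,\\ p_{k,i}&\text{if }l=k,\\ (1-\omega)\,q_l&\text{if }l=k+1,\\ q_l&\text{if }l\ge k+2.\end{cases} \tag{18}$$

For $l<k$, (13) and (d) show that $h_{l,j}(w)=G_{l+1}(w)\ge G_l(w)$ for all $j$. So the zero cut and all earlier blocks are satisfied. All cuts of block $k-1$ are active, and for $k=1$ the zero cut is active. By (c), the cuts $h_{k,j}$ with $j<i$ are active as well.

For $k>1$, (b) shows that $W_k=W_{k-1}+D_{k-1}$ is a convex combination of the slopes of block $k-1$. For $k=1$, it is the slope of the zero cut. Write $p_{k,i}=\sum_{j<i}\alpha_jg_{k,j}$ as in (b). Then

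$$w=(1-\omega)W_k+\sum_{j<i}\alpha_j(W_k+g_{k,j})$$

is a convex combination of active slopes, and (KKT) holds.

*The most violated constraint.* Let $i\le m_k$, so that $\omega<1$. By (c), $h_{k,i}$ is violated by $v_k>\varepsilon$, and every other cut of block $k$ is violated by less. By (18) and (13), a cut of block $k+1$ is violated by

$$\bar\varphi_k(p_{k,i})+\omega\,\varphi_{k+1,j}(0)+(1-\omega)s\beta_{k+1}^2\ \le\ \omega v_k+2(1-\omega)\beta_k^2\ <\ v_k . \tag{19}$$

Here we used (c), (d) and $\beta_k^2=o(v_k)$. A cut of a block $l\ge k+2$ is violated by

$$\bar\varphi_k(p_{k,i})+\big(\omega+(1-\omega)s\big)\beta_{k+1}^2+s\sum_{l'=k+2}^{l}\beta_{l'}^2\ \le\ 2\beta_k^2+b_{K+1}-b_k . \tag{20}$$

For small $\varepsilon$ this is less than $(1-\eta)B-b_k$, which is less than $v_k$ by (14). Hence Line 5 must return $h_{k,i}$, and the algorithm does not stop. This proves the claim.

*Losses and optimal value.* The left sides of (19) and (20) are non-negative, and so are the values in (c). Taking $k=1$ and $i=0$ shows that all offsets lie in $[0,v_1]$. If $r>1$, then (15) gives

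$$v_1<B-B^2 \tag{21}$$

for small $\varepsilon$. The verification of (KKT) also applies to $k=K$ and $i=m_K+1$, when $\mathcal W$ contains every cut. By (17), $P^*=L_{K+1}\le b_{K+1}\le B$.

*The number of iterations.* By (15), the number of cuts that are added is

$$\sum_{k=1}^K(m_k+1)=\frac{1+o(1)}s\sum_{k=1}^K\frac{b_{k+1}-b_k}{\max\{\varepsilon,(1-\eta)B-b_k\}^2}=\frac{1+o(1)}s\int_{\eta B}^{(1-\eta)B}\frac{dx}{\max\{\varepsilon,x\}^2}. \tag{22}$$

The last step holds because the Riemann sum has mesh $o(\varepsilon)$.

To return to the original units, use $R/(1+\eta)$ in place of $R$ in the normalization. All slopes then have norm at most $R$. The ratio of (22) to $M(r\varepsilon)$ has a limit that depends only on $r$ and $\eta$, and this limit tends to 1 as $\eta\to0$. Choosing $\eta$ small enough completes the proof. □

**Corollary 2.** (EXACT LEADING TERM) *Let $T^*$ be the largest number of iterations of Algorithm 1 over all problems with feature differences of norm at most $R$ and losses at most $\Delta$. For fixed $R,C,\Delta>0$ and $\varepsilon\to0$,*

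$$T^*=(4+o(1))\,\frac{R^2C}\varepsilon .$$

*If instead $\Delta/\varepsilon>1$ is fixed and $R^2C/\varepsilon\to\infty$, then $T^*=(4-2\varepsilon/\Delta+o(1))\,R^2C/\varepsilon$.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, apply Theorem 2 with arbitrarily large $r$ in the first case, and with $r=\Delta/\varepsilon$ in the second. □

The upper bound also holds for line search, while the lower bound holds for the full QP. Solving the full QP therefore gives no advantage over line search in the leading term of the worst case.

### 3.4 Slack-Rescaling and the BMRM Stopping Rule

For slack-rescaling, Joachims et al (2009, Theorem 6) obtain the leading term $16R^2\Delta^2C/\varepsilon$. Our upper bound carries over directly. The lower bound needs an extra step, since a cut can now have a long slope only if its offset is large.

**Theorem 3.** (SLACK-RESCALING ITERATION COMPLEXITY) *Theorem 1 holds for slack-rescaling with $R\Delta$ in place of $R$. For fixed $R,C,\Delta>0$ and $\varepsilon\to0$, the worst-case number of iterations is $(4+o(1))R^2\Delta^2C/\varepsilon$.*

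*Proof.* The proof of Theorem 1 uses $R$ only as a bound on the slopes, which gives the upper bound.

For the lower bound, normalize with $R'=R\Delta/(1+\eta)$, and let $\Lambda=\Delta/(R'^2C)$ be the normalized largest loss. Take the cuts from the proof of Theorem 2 with $r>1$. Add an orthogonal coordinate $u\in\mathbb R$, and consider the zero cut together with

$$h_\pm(w,u)=\Lambda-B\mp(u-B),\qquad\tilde h_{k,j}(w,u)=\Lambda-B-B(u-B)+h_{k,j}(w).$$

By (21), all offsets of these new cuts lie in $[\Lambda-2B,\Lambda]$, and only $h_+$ attains $\Lambda$. So $h_+$ is added first, and the next iterate is $(0,\min\{\Lambda,1\})$. For small $\varepsilon$, only $h_-$ exceeds $\Lambda$ there, so $h_-$ is added second. Both violations exceed $\varepsilon$.

From then on, the run copies that of Theorem 2, with iterates $(w_t,B)$ and slacks $\Lambda-B+\xi_t$. Indeed, at these points $\tilde h_{k,j}$ has the violation that $h_{k,j}$ had, and $h_\pm$ have the violation that the zero cut had. The weights $\frac12(1\pm B)$ combine the slopes of $h_\pm$ into $(0,B)$. Hence (KKT) holds when the dual weight of the zero cut is passed to this pair.

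Finally, return to the original units. For each new cut, create a label whose loss is the offset and whose feature difference is the slope divided by the offset. These differences have norm at most $(1+o(1))R'/\Delta\le R$. Letting $\eta\to0$ and then $r\to\infty$ in (22) gives the constant 4. □

BMRM compares the QP value with the best objective value found so far. Its stopping rule is

$$\min_{t'\le t}P(w_{t'})-\ell_t\le C\varepsilon . \tag{23}$$

The same tools replace the constant 8 of Teo et al (2010) by its sharp value.

**Theorem 4.** (BMRM STOPPING RULE) *Let $\kappa=R^2C/\varepsilon$. With (23) as the test in Line 7, Algorithm 1 terminates after at most $2\kappa+9\sqrt\kappa+3$ iterations. For fixed $R,C,\Delta>0$ and $\varepsilon\to0$, the worst case is $(2+o(1))\kappa$.*

*Proof.* Normalize, take $c=0$, and suppose that (23) fails in iteration $T\ge2$. Then $\theta_t>\varepsilon$ for all $t\le T$. For $\theta>\varepsilon$ we have

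$$\sqrt{2\theta}-\lambda\theta\le\frac1{2\lambda}+\frac32\sqrt\varepsilon-\lambda\varepsilon .$$

For $\lambda\le1/\sqrt\varepsilon$ this holds because the left side is at most $\frac1{2\lambda}$. For larger $\lambda$ it follows from $\sqrt{2\theta}\le\theta/\sqrt\varepsilon+\sqrt\varepsilon/2$.

Let $k=T-1$. Start from (6), and sum the first inequality in (5) over $t=2,\dots,T-1$ with $\lambda=t-1$. Using $\sum_{\lambda<k}1/\lambda\le2\sqrt k$, we obtain

$$0=\Phi_T(k)\le k+\tfrac32k\sqrt\varepsilon+3\sqrt k-\tfrac12\varepsilon k(k-1).$$

If $k\ge1/\varepsilon$, this implies $k\le1+2/\varepsilon+9/\sqrt\varepsilon$, and otherwise that bound is trivial. Applying it to the last iteration in which (23) fails proves the upper bound.

For the lower bound, use the instance of Theorem 2 with $\eta r<1<(1-\eta)r$. Let $t'\le t$ be iterations in blocks $k'\le k$. Then $\ell_{t'}\ge L_{k'}$ and $\ell_t\le L_{k+1}$. By (14) and $s\ge\frac12$,

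$$P(w_{t'})-\ell_t\ge v_{k'}-(L_{k+1}-L_{k'})>(1-\eta)B-b_{k+1}.$$

So (23) fails throughout every block with $b_{k+1}\le(1-\eta)B-\varepsilon$. As in (22), these blocks contain

$$\frac{1+o(1)}s\int_\varepsilon^{(1-\eta)B}\frac{dx}{x^2}$$

iterations. Letting $\eta\to0$ and then $r\to\infty$ gives the constant 2. □

## 4 Conclusions

We determined the leading term of the worst-case iteration count of the 1-slack cutting-plane algorithm. It is $4R^2C/\varepsilon$ for margin-rescaling, $4R^2\Delta^2C/\varepsilon$ for slack-rescaling, and $2R^2C/\varepsilon$ under the BMRM stopping rule. The upper bounds use only inner products, so they apply to kernels as well. The lower bounds are asymptotic, and their dimension grows with the number of iterations. We do not claim that the lower-order terms, or the constant for binary classification, are optimal.

## Appendix

**Lemma 2.** *In the setting of Lemma 1, suppose that $\gamma_t>\varepsilon$ for all $t<T$. If $\Phi_{t_0}(\lambda_0)\le\lambda_0+A$ with $t_0\le T$, $A\ge0$ and $1\le\lambda_0<1+2/\varepsilon$, then (11) holds.*

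*Proof.* Let $k=\lceil1+2/\varepsilon-\lambda_0\rceil$ and $\lambda=\lambda_0+k$. Then $1\le k\le\lambda-1$ and $2/\varepsilon\le\lambda-1<1+2/\varepsilon$. Put

$$U=\lambda+A+\tfrac32(1+\ln k)>0 .$$

We claim that $T\le t_0+k+U$. This is clear if $T\le t_0+k$. Otherwise, $k$ applications of (5) give

$$\Phi_{t_0+k}(\lambda)\le\lambda_0+A+k+\frac32\sum_{i=0}^{k-1}\frac1{\lambda_0+i}\le U .$$

By (4), each further iteration lowers $\Phi_t(\lambda)$ by at least

$$\lambda\varepsilon-\frac\lambda{\lambda-1}\ge\frac\lambda{\lambda-1}>1 .$$

Since $\Phi_T(\lambda)=0$, the claim follows. Substituting $k=\lambda-\lambda_0$ and $\lambda<2+2/\varepsilon$ gives (11). □

**Lemma 3.** *For every $s\in(\frac12,1)$, there are positive sequences $v(m)$ and $\beta(m)$ that decrease to zero and satisfy (12), and there are vectors with properties (a)–(e).*

*Proof.* Define

$$\sigma_1=\tfrac12,\qquad\sigma_{j+1}=\sigma_j-\sigma_j^2,\qquad Z_i=1+\sum_{1\le j<i}\sigma_j .$$

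The $\sigma_j$ are positive and strictly decreasing. From $1/\sigma_{j+1}-1/\sigma_j=1/(1-\sigma_j)$ we get first $\sigma_j\to0$ and then $j\sigma_j\to1$. In particular, $Z_i\to\infty$. Put

$$v(m)=\frac{\sigma_{m+1}}{Z_{m+1}},\qquad\beta(m)=\frac{\sqrt{\sigma_{m+1}}}{Z_{m+1}} .$$

Both sequences decrease to zero. Moreover,

$$\frac{v(m+1)}{v(m)}=(1-\sigma_{m+1})\frac{Z_{m+1}}{Z_{m+2}},\qquad\beta^2=\frac v{Z_{m+1}}=\frac{v^2}{\sigma_{m+1}} .$$

This proves (12). We also have $m\beta^2=m\sigma_{m+1}/Z_{m+1}^2\to0$.

Let $e_0,\dots,e_m$ be an orthonormal basis of $\mathbb R^{m+1}$, and define

$$g_0=\sqrt{\sigma_{m+1}}\,e_0-\sum_{j=1}^m\sigma_je_j,\qquad g_j=e_j\quad(1\le j\le m),\qquad\nu=\frac{e_0}\beta+\sum_{j=1}^me_j .$$

Let $p_0=0$, and for $1\le i\le m+1$ let

$$p_i=\frac v{\sigma_i}\Big(g_0+\sum_{1\le j<i}\sigma_jg_j\Big)=\frac v{\sigma_i}\Big(\sqrt{\sigma_{m+1}}\,e_0-\sum_{j=i}^m\sigma_je_j\Big).$$

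Then $D=p_{m+1}=\beta e_0$. The recurrence for $\sigma_j$ gives

$$\sigma_{m+1}+\sum_{j=i}^m\sigma_j^2=\sigma_i . \tag{24}$$

(a) By (24), $\|g_0\|^2=\frac12$. Also $\langle\nu,g_0\rangle=Z_{m+1}-\sum_{j=1}^m\sigma_j=1$. The remaining statements are immediate.

(b) For $i\ge1$, the coefficients of $p_i$ sum to $\omega_i=vZ_i/\sigma_i$. This is positive, strictly increasing in $i$, and equal to 1 for $i=m+1$.

(c) We have $\varphi_0(u)=v-\langle g_0,u\rangle$, and $\varphi_j(u)=-\langle e_j,u\rangle$ for $j\ge1$. This settles $i=0$. For $i\ge1$, (24) gives $\varphi_0(p_i)=0$. Furthermore, $\varphi_j(p_i)=0$ for $1\le j<i$, and $\varphi_j(p_i)=v\sigma_j/\sigma_i$ for $j\ge i$.

(d) For $i\ge1$,

$$\langle D,p_i\rangle=\frac{v^2}{\sigma_i}=\beta^2\,\frac{vZ_{m+1}}{\sigma_i}\in[\omega_i\beta^2,\ \beta^2].$$

For $i=0$ the inner product is zero, so it lies in the corresponding interval as well. Both statements now follow from $\langle q,p_i\rangle=\langle D,p_i\rangle-s\beta^2\omega_i$ and $\bar\varphi(p_i)=\beta^2-\langle D,p_i\rangle$.

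(e) We have $\beta^2\|\nu\|^2=1+m\beta^2$ and $\|q\|^2/\beta^2=(1-s)^2+s^2m\beta^2$. Since $m\beta^2\to0$, both limits follow. □
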